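\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate Hierarchical Clustering for Every Cost Function\\ via Conditioning and Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dasgupta's generalized objective for hierarchical clustering, an edge pays its weight times $f(t)$, where $t$ is the size of the cluster in which it is cut. Charikar and Chatziafratis gave an $O(c_f\sqrt{\log n})$ approximation. The factor $c_f$ is constant when $f$ grows like a fixed power, but it is unbounded in general. We remove this factor at the price of subexponential running time. For every fixed $\delta>0$, we compute in time $2^{O(n^\delta)}$ a single tree that is an $O(\sqrt{\log n})$ approximation for all nonnegative nondecreasing $f$ simultaneously. The guarantee holds level by level: for every $t$, the maximal clusters of size at most $t$ form an $O(\sqrt{\log 2t})$-approximate minimum-weight partition into parts of size at most $t$. The size bound is not violated. The main step is an $O(\sqrt{\log 2s})$ bicriteria approximation for the expansion of sets of size at most $s$. Separately, we lower the guarantee of recursive sparsest cut for $f(t)=t$ from $6.75\alpha_n$ to $6\alpha_n$.
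\end{abstract}

\section{Introduction}

An instance of Hierarchical Clustering (HC) is a graph $G=(V,E,w)$ on $n$ vertices, whose positive edge weights measure similarity. A solution is a rooted tree $T$ with leaf set $V$. The leaves below a node form a cluster. Write $t_T(u,v)$ for the size of the smallest cluster that contains both $u$ and $v$. Dasgupta~\cite{Das16} proposed to minimize
\begin{equation}\label{eq:cost}
\cost_f(T)=\sum_{uv\in E}w_{uv}\,f\bigl(t_T(u,v)\bigr),
\end{equation}
first for $f(t)=t$ and then for general increasing $f$. We allow every nondecreasing $f:\{1,\dots,n\}\to\R_{\ge0}$.

The choice of $f$ decides which scales of the hierarchy matter. A logarithm gives all scales equal importance, while an exponential cares mostly about the first few splits. The step function $f(t)=\mathbf 1[t>s]$ asks only for a cheapest partition into parts of size at most $s$. A hierarchy is meant to be read at many scales, so one would like a tree that is good for all of these choices. We ask whether the ratio $O(\sqrt{\log n})$, known for $f(t)=t$, can be achieved for all of them.

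\subsection{Related Work}

Let $\alpha_n$ be the ratio of an algorithm for uniform sparsest cut. One can take $\alpha_n=O(\sqrt{\log n})$~\cite{ARV09}. For $f(t)=t$, Dasgupta~\cite{Das16} proved that Recursive Sparsest Cut (RSC) has ratio $O(\alpha_n\log n)$. Charikar and Chatziafratis~\cite{CC17} improved this to $8\alpha_n$, and Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu~\cite{CKMM19} obtained $6.75\alpha_n$. For general $f$, the bound of~\cite{CC17} is
\[
O(c_f\,\alpha_n),\qquad c_f=\max_{t\le n}\frac{f(t)}{f(t/2)-f(t/4)}
\]
up to rounding. This factor is $\Theta(\log n)$ for the logarithm, exponential for $2^t$, and infinite for $\min\{t,s\}$ with $s\le n/4$. Roy and Pokutta~\cite{RP16} gave an LP-based $O(\log n)$ approximation for $f(t)=t$. Their bound for general $f$ also depends on $f$.

Step functions connect the problem to size-constrained partitioning. There, R\"acke's cut trees~\cite{Rac08} give ratio $O(\log n)$. Applied level by level, they give $O(\log n)$ for every $f$, which is the best bound independent of $f$ that we can derive from the published literature. Semidefinite programming gives the bicriteria ratio $O(\sqrt{\log n\log(n/s)})$ for balanced partitioning~\cite{KNS09} and for small-set expansion~\cite{BFK14}. For $s=\sqrt n$ this is again $O(\log n)$.

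Arora, Barak and Steurer~\cite{ABS15} gave a subexponential algorithm for small-set expansion. Their guarantee is of Cheeger type, so as an approximation ratio it deteriorates when the optimal conductance is small. For sparsest cut itself, the trade-off of Manurangsi and Trevisan~\cite{MT18} still gives a ratio of order $\sqrt{\log n}$ in time $2^{n^\delta}$, for fixed $\delta<1$.

\subsection{Our results and structure of the paper}

For a partition $\mathcal P$ of $V$, let $w(\mathcal P)$ be the weight of the edges between different parts. Let $\OPT_s$ be the minimum of $w(\mathcal P)$ over partitions into parts of size at most $s$. For a tree $T$, let $E_T(t)=\{uv\in E:t_T(u,v)>t\}$. These are the edges cut by the maximal clusters of size at most $t$.

\begin{theorem*}[Theorem~\ref{thm:main}]
Given $G$ and $\delta\in(0,1]$, one can compute in expected time $\exp(O(n^\delta\log^2n))$ a binary tree $T$ such that
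\[
w(E_T(t))\le O\Bigl(\sqrt{\log(2t)/\delta}\Bigr)\cdot\OPT_t\qquad\text{for all }t\ge1.
\]
Consequently $\cost_f(T)\le O(\sqrt{(\log n)/\delta})\cdot\min_{T'}\cost_f(T')$ for every nondecreasing $f\ge0$.
\end{theorem*}

The hidden constants are absolute, and running times omit a factor polynomial in the length of the input. Fixed $\delta$ gives ratio $O(\sqrt{\log n})$. The choice $\delta=1/\log\log n$ gives ratio $O(\sqrt{\log n\log\log n})$ in time $2^{n^{o(1)}}$. We do not obtain these ratios in polynomial time, and we do not improve the order of the ratio for $f(t)=t$.

Section~\ref{sec:set} finds one small set of low expansion. Section~\ref{sec:partition} uses such sets to build a partition that respects the size bound exactly. Section~\ref{sec:tree} assembles the partitions into a tree. Section~\ref{sec:rsc} is independent of the rest and proves the bound $6\alpha_n$ for RSC. The standard facts that we use are stated in Appendix~\ref{sec:prelim}.

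The main idea is as follows. We condition an SDP hierarchy until its Gram matrix is close to rank one in an entrywise sense. If the rank-one part carries much of the mass, threshold rounding loses only a constant. Otherwise the remaining vectors are weakly correlated, which forces a diffusion on the graph to stay concentrated. Rounding the diffusion directly would incur Cheeger's square-root loss. We instead choose its conductances from the SDP metric, and analyze it with Lipschitz functions that approximate the Gaussian projections of the vectors. The factor $\sqrt{\log 2s}$ is their Lipschitz constant.

Several ingredients come from earlier work. Conditioning is the method of~\cite{BRS11,GS11,RT12}. The passage from many slow modes to a small non-expanding set is due to~\cite{ABS15}. Lemma~\ref{lem:lip} is a form of the structure theorem of~\cite{ARV09}. Maxima of Gaussian projections over neighborhoods appear in Rothvoss's proof of that theorem~\cite{Rot16}, and bounds in terms of local growth appear in~\cite{CNR25}. Covering a graph by weighted small sets follows~\cite{BFK14}, and our minimum-cut correction is in the spirit of~\cite{AL08}. The decomposition of the cost into levels is from~\cite{CC17}.

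\section{Finding One Small Set using SDP}\label{sec:set}

Write $\cut(A)=w(A,V\setminus A)$ and $\beta(s)=\sqrt{\log_2(2s)/\delta}$. In this section we are given vertex profits $\pi_u\ge0$, an integer $s\ge1$ and a number $\lambda>0$. We are promised a set $S$ with
\begin{equation}\label{eq:promise}
|S|\le s,\qquad \pi(S)>0,\qquad \cut(S)\le\lambda\,\pi(S).
\end{equation}
We may assume that we know $Q$ with $Q/2\le\pi(S)\le Q$. It suffices to try the values $2^i\pi_u$ for $u\in V$ and $0\le i\le\lceil\log_2s\rceil$. Put
\[
\eta=10^{-6}(2es)^{-\delta/2},\qquad r=\lceil2\eta^{-2}\ln n\rceil=O(s^\delta\log n).
\]

\subsection{Writing the SDP}

Consider triples $(x_0,x,Y)$, where $x_0\in\R$, $x\in\R^V$, and $Y=(y_{uv})$ is symmetric with $y_{uu}=x_u$. Set $d(u,v)=x_u+x_v-2y_{uv}$. Let $\mathcal K$ be the convex cone of triples satisfying:
\begin{enumerate}
\item \textbf{positivity:} $\left(\begin{smallmatrix}x_0&x^{\mathsf T}\\ x&Y\end{smallmatrix}\right)\succeq0$, and $0\le y_{uv}\le x_u$ for all $u,v$.
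\item \textbf{triangle inequality:} $d(u,z)\le d(u,v)+d(v,z)$ for all $u,v,z$.
\item \textbf{size:} $\sum_ux_u\le sx_0$, and $\sum_vy_{uv}\le sx_u$ for all $u$.
\item \textbf{profit:} $\frac Q2x_0\le\sum_u\pi_ux_u\le Qx_0$, and $\sum_v\pi_vy_{uv}\le Qx_u$ for all $u$.
\item \textbf{expansion:} $\sum_{uv\in E}w_{uv}d(u,v)\le\lambda\sum_u\pi_ux_u$.
\end{enumerate}
Positivity implies $0\le x_u\le x_0$ and $|x_u-x_v|\le d(u,v)$.

The relaxation has a variable $\xi_I$ for each $I\subseteq V$ with $|I|\le r+2$. It requires $\xi_\emptyset=1$ and
\begin{equation}\label{eq:sdp}
\Xi_I:=\bigl(\xi_I,\ (\xi_{I\cup\{u\}})_u,\ (\xi_{I\cup\{u,v\}})_{u,v}\bigr)\in\mathcal K\qquad\text{whenever }|I|\le r.
\end{equation}
It has size $n^{O(r)}$, and $\xi_I=\mathbf 1[I\subseteq S]$ is feasible.

\subsection{Conditioning}

\begin{claim}\label{cl:cond}
From a solution of \eqref{eq:sdp} we can compute $(1,x,Y)\in\mathcal K$ and vectors $(b_u)_{u\in V}$ such that, with $M=\sum_u\pi_ux_u$,
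\[
x_u-4x_u^2\le\|b_u\|^2\le x_u,\qquad \|b_u-b_v\|^2\le d(u,v),\qquad \sum_{u,v}\pi_u\pi_v|\ip{b_u}{b_v}|\le\eta QM.
\]
\end{claim}

\begin{proof}
Draw $(u_1,\dots,u_{r+1})\in V^{r+1}$ with probability proportional to $\xi_{\{u_1,\dots,u_{r+1}\}}\prod_i\pi_{u_i}$. By the profit constraint these weights sum to at least $(Q/2)^{r+1}>0$. The distribution is exchangeable, so for $0\le j<r$,
\[
I(u_{j+1};u_{j+2}\mid u_1,\dots,u_j)=H(u_{j+1}\mid u_1,\dots,u_j)-H(u_{j+2}\mid u_1,\dots,u_{j+1}).
\]
These mutual informations telescope to at most $\ln n$. Hence we can find, by enumeration, an index $j$ and a value of $(u_1,\dots,u_j)$ of positive probability given which the mutual information is at most $(\ln n)/r$.

Fix this value and form
\[
\sum_{u_{j+3},\dots,u_{r+1}}\Bigl(\prod_{i\ge j+3}\pi_{u_i}\Bigr)\,\Xi_{\{u_1,\dots,u_j,\,u_{j+3},\dots,u_{r+1}\}}.
\]
This is a nonzero point of $\mathcal K$, so its first coordinate is positive. Rescale it to $(1,x,Y)$, and put
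\[
Z^2=\sum_{u,v}\pi_u\pi_vy_{uv},\qquad z_u=\frac1Z\sum_v\pi_vy_{uv}.
\]
The conditional law of $(u_{j+1},u_{j+2})$ is $\pi_u\pi_vy_{uv}/Z^2$, and both of its marginals are $\pi_uz_u/Z$. Pinsker's inequality gives
\[
\sum_{u,v}\pi_u\pi_v|y_{uv}-z_uz_v|\le\eta Z^2.
\]
The profit constraint gives $Z^2\le QM$, and positivity gives $Z\ge M\ge Q/2$. Thus $0\le z_u\le Qx_u/Z\le2x_u$.

Take vectors $a_u$ with Gram matrix $Y$. The vector $\bar a=\sum_v\pi_va_v/Z$ has unit length, and $\ip{a_u}{\bar a}=z_u$. Let $b_u=a_u-z_u\bar a$. Then $\ip{b_u}{b_v}=y_{uv}-z_uz_v$, which gives the first and third assertions. The second holds because an orthogonal projection does not increase distances.
\end{proof}

There are now two cases. In the first, the marginals $x_u$ already reveal a good set.

\begin{claim}\label{cl:easy}
If $\sum_u\pi_ux_u^2\ge M/8$, then some level set $A$ of $x$ satisfies $|A|\le16s$, $\pi(A)>0$ and $\cut(A)\le16\lambda\,\pi(A)$.
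\end{claim}

\begin{proof}
For $\theta\ge1/16$, the set $A_\theta=\{u:x_u>\theta\}$ has size at most $16s$. Since $(x_u-\frac1{16})_+\ge x_u(x_u-\frac1{16})$, we have
\[
\int_{1/16}^1\pi(A_\theta)\,d\theta\ge\frac M{16},\qquad
\int_{1/16}^1\cut(A_\theta)\,d\theta\le\sum_{uv\in E}w_{uv}|x_u-x_v|\le\lambda M.
\]
The claim follows by averaging.
\end{proof}

In the second case, we pass to vertices whose marginals are comparable. Write $E(U)$ for the edges inside $U$.

\begin{claim}\label{cl:band}
If $\sum_u\pi_ux_u^2<M/8$, we can find $U\subseteq V$ and rescale $b$ and $d$ so that the following hold. On $U$ we have $\|b_u\|\le1$ and $\|b_u-b_v\|^2\le d(u,v)$, and every $d$-ball of radius $1/2$ has at most $2s$ points. Moreover $\tau:=\sum_{u\in U}\pi_u\|b_u\|^2$ is positive, and
\begin{equation}\label{eq:band}
\pi(U)+\frac Qs|U|+\frac1\lambda\Bigl(\cut(U)+\sum_{uv\in E(U)}w_{uv}d(u,v)\Bigr)+\frac1{\eta Q}\sum_{u,v\in U}\pi_u\pi_v|\ip{b_u}{b_v}|\le24\tau.
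\end{equation}
\end{claim}

\begin{proof}
For $\theta>0$, take $U=\{u:\theta<x_u\le2\theta\}$. Divide $b$ by $\sqrt{2\theta}$ and $d$ by $2\theta$. The two norm bounds follow from Claim~\ref{cl:cond}. If $u,v\in U$ are at rescaled distance at most $1/2$, their original distance is at most $\theta<x_v$. Hence $y_{uv}\ge x_u/2$. For fixed $u$, the size constraint allows at most $2s$ such $v$.

Now integrate over $\theta\in(0,\infty)$. A vertex $u$ lies in $U$ exactly when $\theta\in[x_u/2,x_u)$. Before rescaling, $\sum_u\pi_u\|b_u\|^2\ge M-4\sum_u\pi_ux_u^2\ge M/2$. Therefore
\[
\int\tau\,d\theta\ge\frac{\ln2}{2}\cdot\frac M2\ge\frac M6.
\]
An edge $uv$ leaves $U$ for a set of $\theta$ of measure at most $\frac32|x_u-x_v|$. So the integrals of the four terms on the left of \eqref{eq:band} are at most, respectively,
\[
\frac M2,\qquad\frac Q2\le M,\qquad\Bigl(\frac32+\frac{\ln2}2\Bigr)M\le2M,\qquad\frac{\ln2}2M\le\frac M2.
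\]
Their sum is at most $4M\le24\int\tau\,d\theta$, so a suitable $\theta$ exists. On an interval where $U$ is constant, \eqref{eq:band} is easiest to satisfy at the left endpoint. It therefore suffices to try the positive values among $x_u$ and $x_u/2$.
\end{proof}

Until the proof of Theorem~\ref{thm:set}, the objects $U,b,d,\tau$ are those of Claim~\ref{cl:band}.

\subsection{Lipschitz approximation of Gaussian projections}

Let $g$ be a standard Gaussian vector in the span of the $b_u$. The projection $u\mapsto\ip g{b_u}$ may change by about $\sqrt{d(u,v)}$ across an edge. The next lemma replaces it by a function whose changes are linear in $d(u,v)$. It is needed only in the analysis.

\begin{lemma}\label{lem:lip}
There are functions $F_g:U\to\R$ and a number $\Lambda=O(\sqrt{\log2s})$, depending only on $s$, such that for all $u,v\in U$,
\[
|F_g(u)-F_g(v)|\le\Lambda\,d(u,v),\qquad\E F_g(u)^2\le1,\qquad\bigl\|\E[gF_g(u)]-b_u\bigr\|\le\frac1{100}.
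\]
\end{lemma}

\begin{proof}
Let $\Delta=200^{-2}$ and $a=\sqrt{2\ln(1600s)}$. Define
\[
\Phi_g(u)=\max\Bigl\{-a,\ \max_{v\in U}\Bigl(\min\{\ip g{b_v},a\}-\frac{2a}\Delta d(u,v)\Bigr)\Bigr\},
\qquad F_g(u)=\Phi_g(u)-\E\Phi_g(u).
\]
By the triangle inequality, $\Phi_g$ is $(2a/\Delta)$-Lipschitz in $u$. This gives the first assertion with $\Lambda=4a/\Delta$.

Fix $u$. As a function of $g$, $\Phi_g(u)$ is continuous and piecewise affine, with gradients of norm at most $1$. The Gaussian Poincar\'e inequality gives the second assertion.

A vertex $v$ with $d(u,v)>\Delta$ contributes a term below $-a$. Hence only the at most $2s$ vertices in the ball of radius $\Delta$ around $u$ matter. With probability at least $1-4se^{-a^2/2}=1-1/400$, all of them satisfy $|\ip g{b_v}|<a$. In that event none of their terms is truncated at $a$, and the term of $u$ exceeds $-a$. So, outside a null set, $\nabla_g\Phi_g(u)=b_v$ for some $v$ in the ball, and $\|b_v-b_u\|\le\sqrt\Delta$. In the complementary event the gradient is within distance $2$ of $b_u$. Gaussian integration by parts now gives
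\[
\bigl\|\E[gF_g(u)]-b_u\bigr\|=\bigl\|\E\nabla_g\Phi_g(u)-b_u\bigr\|\le\frac1{200}+\frac2{400}.\qedhere
\]
\end{proof}

\subsection{Rounding by diffusion}

Give each edge $uv\in E(U)$ the positive length $\ell_{uv}=d(u,v)+\lambda\tau/w(E)$. Give each $u\in U$ the mass
\[
\mu_u=\pi_u+\frac Qs+\frac1\lambda\sum_{v:\,uv\in E(U)}w_{uv}\ell_{uv}.
\]
By \eqref{eq:band}, $\mu(U)\le50\tau$.

\begin{claim}\label{cl:diff}
Let $W\subseteq U$ satisfy $\sum_{u\in W}\pi_u\|b_u\|^2\ge\tau/2$. In polynomial time we can find a nonempty $A\subseteq W$ with $|A|\le s$ and $w(A,W\setminus A)\le O(\beta(s))\,\lambda\,\mu(A)$.
\end{claim}

\begin{proof}
For functions on $W$, use the inner product $\ip pq_\mu=\sum_{u\in W}\mu_up(u)q(u)$. Let $L$ be the self-adjoint operator with
\[
\ip p{Lp}_\mu=\mathcal E(p):=\sum_{uv\in E(W)}\frac{w_{uv}}{\ell_{uv}}\bigl(p(u)-p(v)\bigr)^2.
\]
Put $\gamma=1600\Lambda^2\lambda$. Let $P$ be the orthogonal projection onto the eigenvectors of $L$ with eigenvalue at most $\gamma$.

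\emph{The vectors have a large slow component.} Let $e_u=\mathbf 1_{\{u\}}/\mu_u$, and define
\[
\psi_g=\sum_{u\in W}\pi_u\ip g{b_u}\,e_u.
\]
Since $\mu_u\ge\pi_u$, we have $\E\|\psi_g\|_\mu^2\le\tau$. Restrict $F_g$ to $W$. By Lemma~\ref{lem:lip} and \eqref{eq:band},
\[
\E\ip{\psi_g}{F_g}_\mu=\sum_{u\in W}\pi_u\ip{b_u}{\E[gF_g(u)]}\ge\frac\tau2-\frac{\pi(U)}{100}\ge\frac\tau4.
\]
The same two facts give $\E\|F_g\|_\mu^2\le50\tau$ and $\mathcal E(F_g)\le24\Lambda^2\lambda\tau$. Hence $\|(I-P)F_g\|_\mu^2\le\mathcal E(F_g)/\gamma\le\tau/64$. By Cauchy--Schwarz, $\E\ip{\psi_g}{(I-P)F_g}_\mu\le\tau/8$. It follows that $\E\ip{P\psi_g}{F_g}_\mu\ge\tau/8$, and Cauchy--Schwarz again gives
\begin{equation}\label{eq:slow}
\E\|P\psi_g\|_\mu^2\ge\frac{(\tau/8)^2}{50\tau}=\frac\tau{3200}.
\end{equation}

\emph{Some diffusion stays concentrated.} Let
\[
c=\frac{\delta}{4\gamma},\qquad K=(I+cL)^{-1},\qquad J=\lceil\ln2s\rceil.
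\]
The operator $K$ is a self-adjoint contraction. It preserves $\sum_u\mu_up(u)$, because $L\mathbf 1=0$. It preserves nonnegativity, because $Lp\le0$ at a minimum of $p$. On the range of $P$, the eigenvalues of $K^{2J}$ are at least $(1+\delta/4)^{-2J}\ge(2es)^{-\delta/2}=10^6\eta$. By \eqref{eq:slow} and \eqref{eq:band},
\[
\frac{10^6\eta\tau}{3200}\le\E\|K^J\psi_g\|_\mu^2
=\sum_{u,v\in W}\pi_u\pi_v\ip{b_u}{b_v}\ip{K^Je_u}{K^Je_v}_\mu
\le24\eta Q\tau\max_{u\in W}\|K^Je_u\|_\mu^2.
\]
So some $u\in W$ has $\|K^Je_u\|_\mu^2\ge4/Q$.

Let $p_j=K^je_u$. These functions are nonnegative, and $\sum_v\mu_vp_j(v)=1$. Their squared norms are nonincreasing in $j$. They start at $1/\mu_u\le s/Q$ and are at least $4/Q$ for $j\le J$. Hence some $1\le j\le J$ has $\|p_{j-1}\|_\mu^2\le3\|p_j\|_\mu^2$. On the other hand,
\[
\|p_{j-1}\|_\mu^2=\|(I+cL)p_j\|_\mu^2\ge\|p_j\|_\mu^2+2c\,\mathcal E(p_j).
\]
Thus $\mathcal E(p_j)\le\|p_j\|_\mu^2/c$.

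\emph{A level set is cheap.} Let $q=(p_j-1/Q)_+$. By Markov's inequality, its support has mass at most $Q$. Every vertex has mass at least $Q/s$, so the support has at most $s$ vertices. Also
\[
\|q\|_\mu^2\ge\|p_j\|_\mu^2-\frac2Q\ge\frac12\|p_j\|_\mu^2,\qquad\mathcal E(q)\le\mathcal E(p_j)\le\frac2c\|q\|_\mu^2.
\]
By Cauchy--Schwarz and the definition of $\mu$,
\begin{align*}
\sum_{vz\in E(W)}w_{vz}\bigl|q(v)^2-q(z)^2\bigr|
&\le\mathcal E(q)^{1/2}\Bigl(\sum_{vz\in E(W)}w_{vz}\ell_{vz}\bigl(q(v)+q(z)\bigr)^2\Bigr)^{1/2}\\
&\le\sqrt{2/c}\,\sqrt{2\lambda}\,\|q\|_\mu^2=\frac{160\Lambda\lambda}{\sqrt\delta}\,\|q\|_\mu^2.
\end{align*}
With $A_\theta=\{v:q(v)^2>\theta\}$, the left side is $\int_0^\infty w(A_\theta,W\setminus A_\theta)\,d\theta$, and $\|q\|_\mu^2=\int_0^\infty\mu(A_\theta)\,d\theta$. So some nonempty $A_\theta$ is as required. The algorithm tries all $u$, all $j$ and all level sets.
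\end{proof}

\begin{theorem}\label{thm:set}
There is an absolute constant $C$ such that, under the promise \eqref{eq:promise}, we can find in time $n^{O(s^\delta\log n)}$ a set $A$ with
\[
|A|\le16s,\qquad\pi(A)>0,\qquad\cut(A)\le C\beta(s)\,\lambda\,\pi(A).
\]
\end{theorem}

\begin{proof}
Solve \eqref{eq:sdp} and apply Claim~\ref{cl:cond}. If Claim~\ref{cl:easy} applies, we are done. Otherwise take $U$ from Claim~\ref{cl:band}. Start with $W=U$, and remove the set given by Claim~\ref{cl:diff} for as long as its hypothesis holds.

The removed sets $A_1,A_2,\dots$ are disjoint and have size at most $s$. Since $\|b_u\|\le1$, their total profit is at least $\tau/2$. An edge leaving some $A_i$ either leaves $U$ or is cut when its first endpoint is removed. Therefore
\[
\sum_i\cut(A_i)\le\cut(U)+O(\beta(s))\,\lambda\,\mu(U)=O(\beta(s))\,\lambda\tau.
\]
One of the $A_i$ with positive profit has the required ratio.
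\end{proof}

\section{From Small Sets to Partitions}\label{sec:partition}

A steep function $f$ is sensitive to even a slight excess in cluster size. We therefore need partitions that obey the size bound exactly. We first allow a constant violation, and then repair it.

\subsection{Covering the graph}

\begin{claim}\label{cl:cover}
With polynomially many calls to Theorem~\ref{thm:set}, we can find a partition into parts of size at most $16s$ whose weight is $O(\beta(s))\,\OPT_s$.
\end{claim}

\begin{proof}
If $\OPT_s=0$, take the connected components. Otherwise guess $B\in[\OPT_s,2\,\OPT_s]$ by doubling, and put $B'=4C\beta(s)B$. Run the ellipsoid method on the system
\[
\pi\ge0,\qquad\pi(V)\ge B',\qquad\pi(A)\le\cut(A)\ \text{ for all }|A|\le16s.
\]
Suppose that a query $\pi$ meets the first two conditions. The boundaries of the parts of an optimal partition sum to at most $2B$. So one of these parts satisfies \eqref{eq:promise} with $\lambda=2B/B'=1/(2C\beta(s))$. Theorem~\ref{thm:set} then returns a set with $\cut(A)\le\pi(A)/2<\pi(A)$, which is a violated constraint.

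The method thus ends with a family $\mathcal A$ of polynomially many sets whose constraints already make the system infeasible. By LP duality, we can compute weights $y_A\ge0$, for $A\in\mathcal A$, with
\[
\sum_{A\ni u}y_A\ge1\ \text{ for all }u,\qquad\sum_Ay_A\cut(A)\le B'.
\]
Order the sets by independent exponential clocks of rates $y_A$. Assign each vertex to the first set that contains it. An edge is cut only if the first set that meets it contains exactly one endpoint. The probability of this is at most the sum of $y_A$ over the sets that separate its endpoints. So the expected weight of the partition is at most $B'$. Repeat until the weight is at most $2B'$.
\end{proof}

\subsection{Removing the size violation}

Repeatedly removing small sets approaches a size target, but the cost can accumulate over many steps. In the next lemma, a failure to reach the target shows that the current set is close to the optimum. A minimum cut computation then resets its cost.

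\begin{lemma}\label{lem:split}
Let $H$ be a connected weighted graph on $h$ vertices, and let $1\le\rho\le h/3$ be an integer. Let $c^*$ be the minimum weight of a cut with at least $\rho$ vertices on each side. In time $h^{O(h^\delta\log h)}$ we can find such a cut of weight $O(\beta(h))\,c^*$.
\end{lemma}

\begin{proof}
Let $S$ be the smaller side of an optimal cut, and guess $B\in[c^*,2c^*]$. Cuts are measured in $H$ unless indicated otherwise.

\emph{Growing a set.} Let $|R|<\rho$ and $q>0$. Call a nonempty set $A\subseteq V(H)\setminus R$ \emph{useful} if
\[
|A|\le\frac{h-|R|}2,\qquad\cut_{H-R}(A)\le C_1\beta(h)B\min\{1,|A|/q\},
\]
where $C_1$ is a large absolute constant. We compute the following candidates in $H-R$. For each integer $1\le k\le h/48$, run Theorem~\ref{thm:set} with unit profits, size bound $k$ and $\lambda=B/k$. Also take the smaller side of an $O(\sqrt{\log h})$-approximate sparsest cut.

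We claim that some candidate is useful whenever $k:=|S\setminus R|>q$. Note that $\cut_{H-R}(S\setminus R)\le B$.
\begin{itemize}
\item If $k\le h/48$, the candidate for $k$ has $|A|\le16k\le h/3\le(h-|R|)/2$. Its cut is at most $C\beta(h)B|A|/k$.
\item If $k>h/48$, use the last candidate. At least $h/6$ vertices lie outside $S\cup R$, so $H-R$ has a cut of sparsity at most $6B/(kh)$. The candidate therefore has cut $O(\sqrt{\log h})\,B|A|/k$, and $|A|\le(h-|R|)/2\le24k$.
\end{itemize}
In both cases $|A|/k\le24\min\{1,|A|/q\}$, which proves the claim.

\emph{The rounds.} We maintain a set $R$ and a number $D$ with
\begin{equation}\label{eq:inv}
\cut(R)\le2B,\qquad|R\triangle S|\le D.
\end{equation}
Initially $R=\emptyset$ and $D=h$. Every round either stops or divides $D$ by $6$.

If $|R|\ge\rho$, output $R$. This does not happen in the first round, so $|R|\le h/2+h/6\le h-\rho$.

Otherwise put $q=D/36$ and $R'=R$. While $|R'|<\rho$ and some candidate for $R'$ is useful, add that candidate to $R'$. If $|R'|$ reaches $\rho$, output $R'$. The last addition took at most half of the remaining vertices, so $|R'|\le(h+\rho)/2\le h-\rho$. The earlier additions have total size less than $\rho-|R|\le|S|-|R|\le D$. Hence $\cut(R')\le2B+37C_1\beta(h)B$.

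Suppose instead that the loop ends with $|R'|<\rho$. By the claim, $|S\setminus R'|\le q$. Since $|R'|<|S|$, this gives $|R'\triangle S|\le2q$. By one minimum $s$--$t$ cut computation, find the set $R''$ that minimizes
\[
\cut(R'')+\frac B{2q}\,|R''\triangle R'|.
\]
The set $S$ has value at most $2B$. So $\cut(R'')\le2B$ and $|R''\triangle R'|\le4q$, and hence $|R''\triangle S|\le6q=D/6$. Thus $(R'',D/6)$ satisfies \eqref{eq:inv}.

Once $D<1$ we have $R=S$, and the algorithm stops. For each guess of $B$ we allow this many rounds, and we keep the best feasible output.
\end{proof}

\begin{theorem}\label{thm:partition}
For every $s\ge1$, we can find in expected time $n^{O(s^\delta\log n)}$ a partition into parts of size at most $s$ whose weight is $O(\beta(s))\,\OPT_s$.
\end{theorem}

\begin{proof}
The case $s=1$ is trivial, so let $s\ge2$. Start with the partition of Claim~\ref{cl:cover} and proceed in phases. In each phase, first replace every part by its connected components. Then split every part $X$ of size $h>s$ by Lemma~\ref{lem:split}, with $\rho=\min\{h-s,\lfloor h/3\rfloor\}$.

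Restrict an optimal partition to $X$. Some union of its parts has size in $[\rho,h-\rho]$. Indeed, a part of size at least $\rho$ works by itself, since $s\le h-\rho$. If there is no such part, add parts until the size first reaches $\rho$; it is then below $2\rho\le h-\rho$. So $c^*$ is at most the weight that the optimal partition cuts inside $X$. The parts $X$ are disjoint, so one phase costs $O(\beta(16s))\,\OPT_s=O(\beta(s))\,\OPT_s$.

Both sides of a split have size at most $\max\{s,\lceil2h/3\rceil\}\le\max\{s,4h/5\}$. Since $16\cdot(4/5)^{13}<1$, thirteen phases suffice.
\end{proof}

\section{Approximation for HC under Every Cost Function}\label{sec:tree}

The partitions for different size bounds need not be nested. A standard doubling argument, as in~\cite{LNRW10}, nests them at a constant loss.

\begin{claim}\label{cl:nest}
Let $\mathcal P_1,\dots,\mathcal P_n$ be partitions of $V$, where $\mathcal P_t$ has parts of size at most $t$. In polynomial time we can build a binary tree $T$ with $w(E_T(t))\le4w(\mathcal P_t)$ for all $t$.
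\end{claim}

\begin{proof}
Replace $\mathcal P_t$ by the cheapest of $\mathcal P_1,\dots,\mathcal P_t$, and let $c_t$ be its weight. Put $t_0=1$. Let $t_{i+1}$ be the least $t>t_i$ with $c_t\le c_{t_i}/2$, for as long as one exists. Let $\mathcal Q_i$ be the common refinement of the $\mathcal P_{t_j}$ with $j\ge i$. Its parts have size at most $t_i$, and $w(\mathcal Q_i)\le\sum_{j\ge i}c_{t_j}\le2c_{t_i}$.

The partitions $\mathcal Q_i$ are nested, so there is a binary tree $T$ that has all their parts as clusters. Given $t$, let $i$ be the largest index with $t_i\le t$. Then $c_{t_i}\le2c_t$, and every edge of $E_T(t)$ is cut by $\mathcal Q_i$. Hence $w(E_T(t))\le4c_t$.
\end{proof}

\begin{theorem}\label{thm:main}
Given $G$ and $\delta\in(0,1]$, one can compute in expected time $\exp(O(n^\delta\log^2n))$ a binary tree $T$ with $w(E_T(t))\le O(\beta(t))\,\OPT_t$ for all $t\ge1$. For every nondecreasing $f\ge0$ and every tree $T'$,
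\[
\cost_f(T)\le O\Bigl(\sqrt{(\log n)/\delta}\Bigr)\cdot\cost_f(T').
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:partition} for $s=1,\dots,n$, and then Claim~\ref{cl:nest}. This proves the first assertion. For every tree $T'$, telescoping $f$ in \eqref{eq:cost} gives
\[
\cost_f(T')=f(1)\,w(E)+\sum_{t=1}^{n-1}\bigl(f(t+1)-f(t)\bigr)\,w(E_{T'}(t)).
\]
All coefficients are nonnegative. The maximal clusters of $T'$ of size at most $t$ partition $V$, so $w(E_{T'}(t))\ge\OPT_t$. Now compare $T$ with $T'$ term by term.
\end{proof}

\section{A Better Constant for Recursive Sparsest Cut}\label{sec:rsc}

We return to polynomial time and to $f(t)=t$. The analysis of~\cite{CC17} compares each split of RSC with one level of an optimal tree. We average over a range of levels instead.

Fix an optimal binary tree $T^*$, and write $t_{uv}=t_{T^*}(u,v)$. Let $\kappa(y)=\min\{1,(2-y)_+\}$.

\begin{claim}\label{cl:rsc}
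If $X\subseteq V$ has $h\ge2$ vertices, then $G[X]$ has a cut of sparsity at most
\[
\frac4{h^2}\sum_{uv\in E(X)}w_{uv}\,\kappa(h/t_{uv}).
\]
\end{claim}

\begin{proof}
Let $t'_{uv}\le t_{uv}$ be the size of the smallest common cluster in the restriction of $T^*$ to $X$. Put $D(u,v)=\kappa(h/t'_{uv})$ for $u\ne v$. This is an ultrametric, possibly with zero distances, so it is a nonnegative combination of cut metrics. Hence some cut has sparsity at most $\sum_{uv\in E(X)}w_{uv}D(u,v)\big/\sum_{\{u,v\}\subseteq X}D(u,v)$. Since $\kappa$ is nonincreasing, it remains to show that the denominator is at least $h^2/4$.

Let $\Psi(x)=(x-h/2)_+^2$. Consider a cluster of size $x=a+b\le h$, with children of sizes $a\ge b$. We claim that
\[
\Psi(x)-\Psi(a)-\Psi(b)\le ab\,\kappa(h/x).
\]
This is clear if $x\le h/2$. Otherwise $\kappa(h/x)=2-h/x$ and $\Psi(b)=0$. If $a\ge h/2$, the left side equals $ab\,(1-\frac{h-x}a)\le ab\,(2-h/x)$. If $a<h/2$, then $ab\ge\frac h2(x-\frac h2)$ and $2-h/x\ge\frac2h(x-\frac h2)$, and the product of these bounds is $\Psi(x)$. Summing over all clusters gives $\sum D(u,v)\ge\Psi(h)-h\Psi(1)=h^2/4$.
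\end{proof}

\begin{theorem}
If every cut used by RSC is an $\alpha_n$-approximate sparsest cut, then RSC is a $6\alpha_n$ approximation for $f(t)=t$.
\end{theorem}

\begin{proof}
Suppose RSC splits a cluster $X$ of size $h$, and the smaller side has size $k$. By Claim~\ref{cl:rsc}, this split costs at most
\[
4\alpha_nk\sum_{uv\in E(X)}w_{uv}\,\kappa(h/t_{uv})\le4\alpha_n\sum_{uv\in E(X)}w_{uv}\int_{h-k}^h\kappa(y/t_{uv})\,dy.
\]
Both children of $X$ have size at most $h-k$. So the intervals $(h-k,h]$ are disjoint as $X$ ranges over the clusters containing a fixed edge $uv$. The total charge to that edge is at most $4\alpha_nw_{uv}\int_0^\infty\kappa(y/t_{uv})\,dy=6\alpha_nw_{uv}t_{uv}$.
\end{proof}

\section{Conclusion and Further Research}

In subexponential time, one tree achieves for every monotone cost function the $O(\sqrt{\log n})$ ratio known for the linear cost. The main open question is whether polynomial time suffices. The only superpolynomial part of our algorithm is the hierarchy \eqref{eq:sdp} and the conditioning on it. We need $s^{\Omega(\delta)}$ rounds because the diffusion loses a factor $s^{\Theta(\delta)}$ in concentration, and the small correlations must pay for this loss. It would also be interesting to know whether the ratio can be made $O(\alpha_n)$ for all $f$, using a sparsest cut algorithm only as a black box.

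\begin{thebibliography}{CKMM19}

\bibitem[ABS15]{ABS15} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62(5), 2015.

\bibitem[AL08]{AL08} R.~Andersen and K.~Lang. An algorithm for improving graph partitions. \emph{SODA}, 2008.

\bibitem[ARV09]{ARV09} S.~Arora, S.~Rao and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM} 56(2), 2009.

\bibitem[BFK+14]{BFK14} N.~Bansal, U.~Feige, R.~Krauthgamer, K.~Makarychev, V.~Nagarajan, J.~Naor and R.~Schwartz. Min-max graph partitioning and small set expansion. \emph{SIAM J. Comput.} 43(2), 2014.

\bibitem[BRS11]{BRS11} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.

\bibitem[CC17]{CC17} M.~Charikar and V.~Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. \emph{SODA}, 2017. arXiv:1609.09548.

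\bibitem[CKMM19]{CKMM19} V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn and C.~Mathieu. Hierarchical clustering: objective functions and algorithms. \emph{J. ACM} 66(4), 2019.

\bibitem[CNR25]{CNR25} A.~Chang, A.~Naor and K.~Ren. Optimal rounding for sparsest cut. \emph{STOC}, 2025.

\bibitem[Das16]{Das16} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. \emph{STOC}, 2016.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GS11]{GS11} V.~Guruswami and A.~K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746, 2011.

\bibitem[KNS09]{KNS09} R.~Krauthgamer, J.~Naor and R.~Schwartz. Partitioning graphs into balanced components. \emph{SODA}, 2009.

\bibitem[LNRW10]{LNRW10} G.~Lin, C.~Nagarajan, R.~Rajaraman and D.~Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM J. Comput.} 39(8), 2010.

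\bibitem[MT18]{MT18} P.~Manurangsi and L.~Trevisan. Mildly exponential time approximation algorithms for vertex cover, balanced separator and uniform sparsest cut. \emph{APPROX}, 2018.

\bibitem[R\"ac08]{Rac08} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. \emph{STOC}, 2008.

\bibitem[Rot16]{Rot16} T.~Rothvoss. Lecture notes on the ARV algorithm for sparsest cut. 2016.

\bibitem[RP16]{RP16} A.~Roy and S.~Pokutta. Hierarchical clustering via spreading metrics. \emph{NIPS}, 2016.

\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\end{thebibliography}

\appendix
\section{Preliminaries}\label{sec:prelim}

\textsc{Sparsest Cut.} The sparsity of a cut $(A,V\setminus A)$ is $\cut(A)/(|A|\,|V\setminus A|)$. A cut whose sparsity is within a factor $O(\sqrt{\log n})$ of the minimum can be found in expected polynomial time~\cite{ARV09}.

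\medskip\noindent
\textsc{Gaussian Facts.} Let $g$ be a standard Gaussian vector and let $\phi$ be a Lipschitz function. The Poincar\'e inequality states that $\operatorname{Var}\phi(g)\le\E\|\nabla\phi(g)\|^2$. Integration by parts gives $\E[g\,\phi(g)]=\E\nabla\phi(g)$. If $\|b\|\le1$, then $\Pr[|\ip gb|\ge a]\le2e^{-a^2/2}$.

\medskip\noindent
\textsc{Pinsker's Inequality.} If two random variables have mutual information $I$, measured in nats, then their joint law is within $\ell_1$ distance $\sqrt{2I}$ of the product of their marginals.

\medskip\noindent
\textsc{The Ellipsoid Method.} Consider a system of rational linear inequalities, each of polynomial encoding length, given by a separation oracle. After polynomially many oracle calls, the ellipsoid method finds either a feasible point or an infeasible subsystem of the returned inequalities~\cite{GLS88}. As is customary, we treat semidefinite programs as solved exactly. Ours have bounded variables, so they can be solved to additive error $2^{-b}$ in time polynomial in $b$ and their size.

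\end{document}
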